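# Estimating Probability Distributions of Low Rademacher–Walsh Degree (Positivity Halves the Degree)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical model for a distribution on $\{0,1\}^L$ keeps only the Rademacher–Walsh polynomials of degree at most $d$. It has about $L^d$ coefficients, and the usual series estimator needs about $L^d/\varepsilon^2$ observations to reach total variation error $\varepsilon$.

We determine how many observations are really needed. For every fixed $d\ge2$, and up to a power of $\log(1/\varepsilon)$, the answer is
$$\min\{L^d\varepsilon^{-2},\ L^{\lfloor d/2\rfloor}\varepsilon^{-4}+\varepsilon^{-2d-2}\}.$$
At fixed accuracy the exact order is therefore $L^{\lfloor d/2\rfloor}$. No sparsity or boundedness is assumed. The saving comes only from the fact that probabilities are nonnegative.

The proof determines the metric entropy of the nonnegative polynomials of degree $d$ with mean one, up to the same logarithmic factor. We also show that every kernel estimator needs order $L^d/\varepsilon^2$ observations.

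## 1 Introduction

Identify $\{0,1\}^L$ with $\mathcal B=\{-1,1\}^L$ through $x_l\mapsto2x_l-1$. The Rademacher–Walsh polynomials are then $\varphi_I(\mathbf x)=\prod_{l\in I}x_l$, for $I\subseteq[L]$. A distribution $p$ on $\mathcal B$ has the density
$$f(\mathbf x)=2^Lp(\mathbf x)=\sum_I\alpha_I\varphi_I(\mathbf x).\tag{1}$$
Mussa and Afzal [1] replace every $\alpha_I$ by its mean over a sample $\mathbf x_1,\dots,\mathbf x_N$. They show that the result is a kernel estimator
$$\hat f(\mathbf x)=\frac1N\sum_{j=1}^NK(\mathbf x_j,\mathbf x)\tag{2}$$
whose kernel is a Dirac kernel. The full series thus returns the sample frequencies and gives no weight to unobserved patterns.

For large $L$ some assumption is needed. A classical one, in the spirit of Bahadur [2], is that $\alpha_I=0$ for $|I|>d$. This gives the class
$$\mathcal P=\{f:\mathcal B\to[0,\infty):\ \mathbb Ef=1,\ \deg f\le d\}.$$
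Means and norms of functions on $\mathcal B$ refer to the uniform measure, so $\|\hat f-f\|_1=\sum_{\mathbf x}|\hat p(\mathbf x)-p(\mathbf x)|$. We ask how large a sample is needed to estimate a member of $\mathcal P$, and whether a well chosen kernel in Eq. 2 is optimal.

Series and kernel estimators for binary data were developed by Ott and Kronmal [3] and by Aitchison and Aitken [4], and were unified by Campello [5]. Near-minimax results are known under sparsity of the coefficients [6]. Biau [7] treats regression under a Fourier–Sobolev constraint, where the rate is governed by the number of low-degree coefficients. To our knowledge, that same count, which gives $N=O(L^d/\varepsilon^2)$, is the best bound recorded for $\mathcal P$.

The closest work is that of Eskenazis and Ivanisvili [8] and of Eskenazis, Ivanisvili and Streck [9]. They show that *uniformly bounded* polynomials of degree $d$ have learning complexity and metric entropy of order $\log L$ at fixed accuracy. Their arguments rest on the concentration of such polynomials on few coefficients. A density is bounded on one side only, and $L^{-1}(\sum_lx_l)^2$ shows that this concentration fails.

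Sums of squares suggest the exponent $\lfloor d/2\rfloor$. However, Blekherman [10] proved that, for forms of degree at least four, sums of squares occupy a vanishing fraction of the volume of the nonnegative ones. We show that they nevertheless give the right exponent for all of $\mathcal P$.

Section 2 states the results and proves five lemmas. Sections 3 and 4 prove the theorems, and Section 5 concludes.

## 2 Main Idea

Fix $d\ge2$ and put
$$k=\lfloor d/2\rfloor,\qquad H(\varepsilon)=\min\{L^d,\ L^k\varepsilon^{-2}+\varepsilon^{-2d}\}.$$
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. In the theorems, $L\ge L_0(d)$ and $0<\varepsilon\le\varepsilon_0(d)$. Let $N^*(\varepsilon)$ be the least number of independent observations for which some estimator has $\mathbb E\|\hat f-f\|_1\le\varepsilon$ for all $f\in\mathcal P$.

**Theorem 1.**
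$$c\,\varepsilon^{-2}H(\varepsilon)\le N^*(\varepsilon)\le\varepsilon^{-2}H(\varepsilon)\log^C(1/\varepsilon).$$
*The estimator giving the upper bound takes values in $\mathcal P$. If the sample comes from an arbitrary density $g$, it satisfies $\mathbb E\|\hat f-g\|_1\le3\min_{f\in\mathcal P}\|f-g\|_1+\varepsilon$.*

**Theorem 2.** *Let $\mathcal N(\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal P$ in $\|\cdot\|_2$. Then*
$$cH(\varepsilon)\le\log\mathcal N(\varepsilon)\le H(\varepsilon)\log^C(1/\varepsilon).$$

**Theorem 3.** *Let $K$ be any real function on $\mathcal B\times\mathcal B$, chosen before the sample is seen. If the estimator in Eq. 2 has $\mathbb E\|\hat f-f\|_1\le\varepsilon$ for all $f\in\mathcal P$, then $N\ge cL^d\varepsilon^{-2}$. The truncated series attains this order.*

The main work is the upper bound in Theorem 2. We evaluate $f$ at random points whose covariance is perturbed by a test tensor. Positivity then forces the coefficient tensors of $f$ to be close to sums of low-rank pieces (Lemma 3). Once the short factors of these pieces are recorded, what remains is determined by projections in which at most one index is uncompressed (Lemma 5). A second use of positivity handles that last index (Lemma 4).

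Behind Lemma 3 is the principle that polynomials with small tensor contractions behave like Gaussians, due to Nualart and Peccati [11] and developed by De and Servedio [12]. Lemma 5 passes from the rank of matrix slices to the structure of a tensor, as is done algebraically in work on partition rank [13]. We do not use the results of these papers.

### Notation and standard facts

We use hypercontractivity [14, Ch. 9]. A polynomial $h$ of degree at most $d$ in independent signs satisfies
$$\|h\|_q\le q^{d/2}\|h\|_2\quad(q\ge2),\qquad\|h\|_2\le C\|h\|_1.\tag{3}$$
The first inequality extends to Euclidean-valued $h$ by Minkowski's inequality.

Let $V=\mathbb R^L$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm of a matrix. Extend $f\in\mathcal P$ to $V$ by Eq. 1. The extension is affine in each variable, so it is nonnegative on $[-1,1]^L$. Put $T_m(f)=\nabla^mf(0)$, a symmetric tensor in $V^{\otimes m}$ that vanishes on repeated indices. By Eq. 3 and Parseval's identity,
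$$|T_m(f)|\le C,\qquad\|f-f'\|_2^2=\sum_{m=1}^d|T_m(f)-T_m(f')|^2/m!.\tag{4}$$

The index positions of a tensor $S$ are its *legs*, and a set $B$ of legs is a *cut*. Let $S_{(B)}$ be the matrix whose rows are indexed by the legs in $B$ and whose columns are indexed by the others. Write $\|S\|_B$ for its operator norm and $\|S\|_{B,q}$ for the $\ell_q$ norm of its singular values (the Schatten norm). Both are unchanged when $B$ is replaced by its complement.

A *diagram* is obtained from several tensors by joining some legs in pairs and summing over the joined indices. Joined legs always belong to different factors. The remaining legs are *open*. One example is
$$S\odot_BS'=S_{(B)}(S'_{(B)})^{\mathsf T},$$
a tensor whose legs form two copies of $B$. We write its cuts as $F\sqcup F'$, with $F,F'\subseteq B$.

**Lemma 1.**

*(a) A diagram $D$ with factors $S_i$ has $|D|\le\prod_i|S_i|$.*

*(b) Suppose a diagram has no open legs and its factors are matched in pairs. Suppose the $i$-th pair consists of two copies of $S_i$, joined to each other exactly along corresponding legs in $B_i$. Then its absolute value is at most $\prod_i\|S_i\|_{B_i,4}^2$.*

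*(c) If $B_i$ is the set of open legs of the factor $S_i$ in a diagram $D$, then $|D|\le\prod_i\|S_i\|_{B_i,4}$.*

*(d) The tensor $M=S\odot_BS'$ satisfies*
$$|M|\le|S|\,\|S'\|_B,\qquad\|M\|_{F\sqcup F'}\le\|S\|_F\,\|S'\|_{B\setminus F'},\tag{5}$$
$$\|M\|_{F\sqcup F',4}\le\|S\|_{F,4}\max\{\|S'\|_B,\|S'\|_{B\setminus F'}\},\tag{6}$$
$$\|M\|_{F\sqcup F',4}\le\|S\|_{F,4}\,\|S'\|_{F',4}.\tag{7}$$

*Proof:* For (a), merge the factors two at a time, summing over all legs that join them, and apply Cauchy–Schwarz. For (b), merging the $i$-th pair gives a Gram matrix of Euclidean norm $\|S_i\|_{B_i,4}^2$, and (a) applies. For (c), apply (b) to $\langle D,D\rangle$, matching each factor with its mirror image.

The first inequality in Eq. 5 is immediate. The second follows from
$$M_{(F\sqcup F')}=(S_{(F)}\otimes\mathrm{Id})\big(\mathrm{Id}\otimes(S'_{(B\setminus F')})^{\mathsf T}\big).$$
Both hold for complex $S$. They bound the linear map $S_{(F)}\mapsto M_{(F\sqcup F')}$ in the Schatten norms $2$ and $\infty$, so Riesz–Thorin interpolation for Schatten classes [15] gives Eq. 6.

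Finally, $\|M\|^4_{F\sqcup F',4}$ is a diagram of four copies of $M$. The copies $(1,2)$ and $(3,4)$ are joined along rows, and $(2,3)$ and $(4,1)$ along columns. Applying (b) with the matching $(1,2),(3,4)$ gives Eq. 7. ∎

Fix a symmetric random variable $\xi$, with $|\xi|\le b=b(d)$, whose moments up to order $2d$ are those of a standard Gaussian. Gauss–Hermite quadrature provides one. A *$\xi$-vector* has independent coordinates distributed as $\xi$. Conditioning on absolute values in Eq. 3 shows that multilinear polynomials of degree at most $d$ in such variables satisfy
$$\|h\|_q\le(b\sqrt q)^d\|h\|_2.\tag{8}$$
Put $\kappa=1/(2db)$. Given $r\ge3$, put
$$q=2\lceil C_0\log r\rceil,\qquad\theta=(2e)^{-1}(b\sqrt q)^{-d}.$$
Here $C_0=C_0(d)$ is so large that $2^{d+1}r\theta^{-2}e^{-q}\le r^{-d}$. Note that $\theta^{-2}$ has order $\log^dr$.

**Lemma 2.** *Let $f\in\mathcal P$, and let $z$ have independent centred coordinates in $[-\frac12,\frac12]$. Let $v$ be a random vector, not necessarily independent of $z$. Suppose that, possibly after conditioning on other variables, the $v_i$ are multilinear polynomials of degree at most $d$ in independent copies of $\xi$, with $\|v_i\|_2\le\theta$ and $\sum_i\|v_i\|_2^2\le r$. Then the negative part of $f(z+v)$ has mean at most $C$.*

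*Proof:* By Eq. 8 and Markov's inequality,
$$\mathbb P(\max_i|v_i|>\tfrac12)\le r\theta^{-2}e^{-q}\le r^{-d}.$$
Outside this event $f(z+v)\ge0$.

Round $z$ randomly and without bias, coordinate by coordinate, to a uniform $\mathbf x\in\mathcal B$. Then $\nabla^jf(z)=\mathbb E[\nabla^jf(\mathbf x)\mid z]$, so Eq. 3 gives $\mathbb E|\nabla^jf(z)|^4\le C$. Taylor's formula, Hölder's inequality and Eq. 8 now give $\|f(z+v)\|_2\le Cr^{d/2}$. Cauchy–Schwarz finishes the proof. ∎

Two further observations are used in both of the next lemmas.

First, suppose that $\phi(t)=1+\sum_{j=1}^da_jt^j\ge-C$ on $[-\tau,\tau]$. On this interval, the odd part of $\phi$ is bounded in absolute value by $C$ plus the even part. Since all norms on polynomials of degree at most $d$ are equivalent,
$$\tau|a_1|\le C\Big(1+\sum_{j\ge2\text{ even}}\tau^j|a_j|\Big).\tag{9}$$

Second, let $S\in V^{\otimes m}$ and $\ell\in\{1,2\}$. Let $w_{\ell+1},\dots,w_m$ be independent $\xi$-vectors and put $y=\kappa\sum_aw_a$. Let $S(w)$ be the result of contracting leg $a$ of $S$ with $w_a$ for every $a>\ell$. For $1\le j\le d$,
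$$\mathbb E\langle\nabla^{\ell j}f(y),S(w)^{\otimes j}\rangle=\sum_D\kappa^{o(D)-\ell j}\langle T_{o(D)}(f),D\rangle.\tag{10}$$
The sum is over diagrams of $j$ copies of $S$ with $o(D)\le d$ open legs, in which

- the legs $1,\dots,\ell$ of every copy are open;
- each leg $a>\ell$ is either open or joined to leg $a$ of another copy.

To see this, replace the $w_a$ by Gaussian vectors, which does not change the expectation, and integrate by parts. Each factor $w_{a,i}$ either pairs with another factor or differentiates $f$. Moreover $\mathbb E\nabla^of(y)=T_o(f)$, because $f$ is affine in each variable.

When $j$ is even, each leg label is open in an even number of copies, so $o(D)\le2k$. When $j=2$, the diagrams are of the form $S\odot_BS$.

Now let $2\le m\le d$ and let $X$ be a pair of legs. A cut $B$ is *splitting* if $|B\cap X|=1$. It is *covering* if $B\supseteq X$ and $|B|\le k$. Call $S\in V^{\otimes m}$ *$(r,X)$-admissible* if

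1. $|S|\le\sqrt r$;
2. $\|S\|_B\le1$ for all splitting and all covering cuts;
3. $\|S\|_{B,4}\le1$ for all covering cuts with $|B|<k$.

**Lemma 3.** *If $f\in\mathcal P$ and $S$ is $(r,X)$-admissible, then $|\langle T_m(f),S\rangle|\le C\log^dr$.*

*Proof:* Let $\Lambda$ be the supremum of the left side over all $m$, $X$ and admissible $S$. It is finite by Eq. 4. Since $T_m(f)$ is symmetric, we may take $X=\{1,2\}$.

*Step 1: admissibility is preserved.* Let $B$ be a covering cut with $|B|=k$. We claim that $M=S\odot_BS$ is admissible, with $X$ taken in the first copy. Its order is $2k\le d$, and $|M|\le\sqrt r$ by Eq. 5. Every subset of $B$ that meets $X$ is splitting or covering for $S$. Consider a cut $F\sqcup F'$ of $M$.

*Scenario 1: the cut is splitting.* After passing to the complementary cut if necessary, $B\setminus F'$ meets $X$. Then Eq. 5 gives $\|M\|_{F\sqcup F'}\le1$.

*Scenario 2: the cut is covering and $|F|=k$.* Then $F'$ is empty, and Eq. 5 applies again.

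*Scenario 3: the cut is covering and $|F|<k$.* Then $\|S\|_{F,4}\le1$. If $B\setminus F'$ meets $X$, use Eq. 6. Otherwise $F'\supseteq X$ and $|F'|<k$, and we use Eq. 7. In both cases $\|M\|_{F\sqcup F'}\le\|M\|_{F\sqcup F',4}\le1$. This proves the claim.

*Step 2: a nearly nonnegative polynomial.* Take $\ell=2$, so that $S(w)$ is an $L\times L$ matrix. We use the noncommutative Khintchine inequality of Lust-Piquard, with the constant of [16]. For even $q$ and independent signs $\sigma_i$, it states in Schatten norms that
$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|_q^q\le q^{q/2}\Big(\|[A_1\ A_2\ \cdots]\|_q^q+\|[A_1^{\mathsf T}\ A_2^{\mathsf T}\ \cdots]\|_q^q\Big).$$
With copies of $\xi$ in place of signs, it holds with an extra factor $b^q$. Applying it to $w_3,\dots,w_m$ in turn gives
$$\mathbb E\|S(w)\|^q\le(b\sqrt q)^{dq}\sum_{B\cap X=\{1\}}\|S\|_{B,q}^q\le(b\sqrt q)^{dq}\,2^dr.$$
Together with Eq. 8, this shows that the event
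$$\mathcal G=\{\|S(w)\|\le1/\theta,\ \ |S(w)|\le\sqrt r/\theta\}$$
fails with probability at most $r^{-d}$.

Let $|t|\le\theta^2/2$ and $\Gamma=t(S(w)+S(w)^{\mathsf T})$. Put $A=(\mathrm{Id}+\Gamma)^{1/2}-\mathrm{Id}$ on $\mathcal G$, and $A=0$ elsewhere. Then $\|A\|\le\theta$ and $|A|\le\sqrt r$. With a new $\xi$-vector $\zeta$, Lemma 2 applies to $z=y+\kappa\zeta$ and $v=\kappa A\zeta$.

On $\mathcal G$, and given $w$, the vector $\kappa\zeta+v$ has the moments up to order $d$ of a Gaussian with covariance $\Sigma=\kappa^2(\mathrm{Id}+\Gamma)$. Averaging over such a Gaussian applies the operator $\exp(\frac12\sum_{i,l}\Sigma_{il}\partial_i\partial_l)$. Since $\partial_i^2f=0$, on $\mathcal G$ the mean $\mathbb E_\zeta f(z+v)$ equals
$$\psi_t(w):=\sum_{j=0}^k\frac{(\kappa^2t)^j}{j!}\langle\nabla^{2j}f(y),S(w)^{\otimes j}\rangle.$$
As in Lemma 2, $\|\psi_t\|_2\le Cr^{d/2}$. So the complement of $\mathcal G$ contributes at most $C$ in absolute value to $\phi(t)=\mathbb E\psi_t$. Hence $\phi(t)\ge-C$ for $|t|\le\theta^2/2$.

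*Step 3: the coefficients of $\phi$.* By Eq. 10, $a_1=\kappa^m\langle T_m(f),S\rangle$. Consider a diagram $D$ with $j$ even, and let $B_i\supseteq X$ be the open legs of its $i$-th copy. Each label in $B_i\setminus X$ is open in at least two copies. Therefore $2j+2(|B_i|-2)\le2k$, that is,
$$|B_i|\le k+2-j.$$
If all $|B_i|<k$, Lemma 1(c) gives $|D|\le1$. The only other possibility is $j=2$ and $D=S\odot_BS$ with $|B|=k$. Then $|\langle T_{2k}(f),D\rangle|\le\Lambda$ by Step 1.

Applying Eq. 9 and taking the supremum over $S$ gives $\tau\Lambda\le C+C\tau^2\Lambda$ for every $0<\tau\le\theta^2/2$. The choice $\tau=c\theta^2$, with $c$ small, gives $\Lambda\le C\theta^{-2}$. ∎

**Lemma 4.** *Let $2\le m\le d$, and let $u_1,\dots,u_R$ be orthonormal in $V^{\otimes(m-1)}$. Let $G$ be an $L\times R$ standard Gaussian matrix, and put $S_G=\sum_{i,\alpha}G_{i\alpha}\,e_i\otimes u_\alpha$. Then*
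$$\mathbb E\sup_{f\in\mathcal P}|\langle T_m(f),S_G\rangle|\le C\sqrt{R+L^k}\,\log^{d/2}(3R).$$

*Proof:* Put $Z=R+L^k$ and $r=3R$. Regard $u=(u_\alpha)$ as a tensor with first leg $\alpha$.

*Step 1: two norm estimates.* Let $F$ be a cut containing leg $1$. The matrix $u_{(F)}$ is a stack of $L^{|F|-1}$ submatrices of $u_{(\{1\})}$, which has norm one. So $\|u\|_F^2\le L^{|F|-1}$, and
$$\|u\|_{F,4}^4\le|u|^2\|u\|_F^2\le RL^{|F|-1}.\tag{11}$$
Suppose also that $|F|\le k$. For a unit vector $a$, the function $G\mapsto|a^{\mathsf T}(S_G)_{(F)}|$ is $1$-Lipschitz and has mean square at most $R$. Gaussian concentration [17], over a $\frac12$-net of at most $5^{L^k}$ vectors $a$, gives
$$\mathbb E\|S_G\|_F\le C\sqrt Z.\tag{12}$$

*Step 2: the polynomial and its easy diagrams.* Take $\ell=1$ and define
$$\phi(t)=\mathbb E_wf(y+tS_G(w))=1+\sum_{j\ge1}a_jt^j.$$
By Taylor's formula and Eq. 10, $a_1=\kappa^{m-1}\langle T_m(f),S_G\rangle$. We shall show that
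$$\mathbb E\sup_f|a_j|\le CZ^{j/2}\theta^{-2}\qquad(j\ge2\text{ even}).\tag{13}$$

Since $T_o(f)$ vanishes on repeated indices, we may replace each diagram $D$ by $D^\circ$, which keeps only the entries whose $j$ first-leg indices are distinct. Let $D_u$ be the same diagram as $D$, built from $u$ in place of $S_G$. Independence of the rows of $G$, Lemma 1(c) and Eq. 11 give
$$\mathbb E|D^\circ|^2\le L^j|D_u|^2\le(LR)^{j/2}L^{o(D)/2}.$$
This is at most $(RL^k)^{j/2}\le Z^j$ whenever $o(D)\le(k-1)j$. That condition holds for $j\ge4$, since then $4\le o(D)\le2k\le4(k-1)$. It also holds for $j=2$ unless $o(D)=2k$.

*Step 3: the remaining diagrams.* These are $D=S_G\odot_BS_G$ with $1\in B$ and $|B|=k$. Consider the seminorm $\nu(M)=\sup_f|\langle T_{2k}(f),M\rangle|$. Put $M=S_G\odot_BS_{G'}$, where $G'$ is an independent copy of $G$.

The usual decoupling argument gives $\mathbb E\nu(D^\circ)\le4\mathbb E\nu(M)$. Indeed, $D^\circ$ is four times the average, over $I\subseteq[L]$, of its restriction to first-leg indices in $I\times I^c$. Each restriction has the law of a conditional expectation of $M$, so Jensen's inequality applies.

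Let $X$ consist of the two first legs of $M$. We estimate the norms in the definition of admissibility. By Eq. 11,
$$\mathbb E|M|^2=L^2\|u\|_{B,4}^4\le RL^{k+1}\le RZ^2.$$
For a splitting cut we may assume that $1\in F$ and $1\notin F'$. Then Eqs. 5 and 12 give $\mathbb E\|M\|_{F\sqcup F'}\le CZ$.

For a covering cut we have $1\in F\cap F'$ and $|F|,|F'|\le k-1$. Expand $\|M\|^4_{F\sqcup F',4}$ as in the proof of Eq. 7. The four copies of $G$ contribute
$$\mathbb E\sum_{i,i'}G_{i\alpha_1}G_{i\alpha_2}G_{i'\alpha_3}G_{i'\alpha_4}=L^2\delta_{\alpha_1\alpha_2}\delta_{\alpha_3\alpha_4}+L\delta_{\alpha_2\alpha_3}\delta_{\alpha_4\alpha_1}+L\delta_{\alpha_1\alpha_3}\delta_{\alpha_2\alpha_4},$$
and likewise for $G'$. In each of the nine resulting diagrams, match the copies of $u$ as the deltas do.

For the three terms above, the matched copies are joined exactly along $F$, along $\{1\}\cup(B\setminus F)$, and along $\{1\}$, respectively. By Eq. 11, they contribute to the bound of Lemma 1(b) at most
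$$L^2\cdot RL^{|F|-1},\qquad L\cdot RL^{k-|F|},\qquad L\cdot R.$$
Each of these is at most $RL^k$. Hence $\mathbb E\|M\|^4_{F\sqcup F',4}\le9(RL^k)^2\le9Z^4$.

Thus $M$ is an admissible tensor times a random scalar of mean at most $CZ$. Lemma 3 gives $\mathbb E\nu(M)\le CZ\theta^{-2}$, which proves Eq. 13.

*Step 4: conclusion.* By Eqs. 12 and 13 and Markov's inequality, with probability at least $\frac12$ we have $\|G\|\le C\sqrt Z$ and $\sup_f|a_j|\le CZ^{j/2}\theta^{-2}$ for all even $j\ge2$. Fix such a $G$ and put $\tau=c\theta/\sqrt Z$.

For $|t|\le\tau$, the vector $v=tS_G(w)$ has $\|v_i\|_2\le\tau\|G\|\le\theta$ and $\sum_i\|v_i\|_2^2\le\tau^2R\|G\|^2\le r$. Lemma 2 gives $\phi(t)\ge-C$, and Eq. 9 then gives $\sup_f|a_1|\le C\sqrt Z/\theta$.

This bounds a median of the supremum in the lemma. That supremum is $C$-Lipschitz in $G$ by Eq. 4, so Gaussian concentration bounds its mean as well. ∎

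The last lemma is linear algebra. An operator *acts on* a set $A$ of legs if it is an operator on $V^{\otimes A}$ tensored with the identity on the other legs. Its rank and Euclidean norm are computed on $V^{\otimes A}$.

**Lemma 5.** *Let $2\le m\le d$. For every pair $X$ of legs let*
$$\mathcal V_X=\sum_{B\cap X\ne\emptyset}U_{X,B}\otimes V^{\otimes B^c},\qquad U_{X,B}\subseteq V^{\otimes B},\qquad\dim U_{X,B}\le r^{|B\cap X|}.$$
*Then there are at most $C$ orthogonal projections $P_\lambda$ such that, for all $T\in V^{\otimes m}$,*
$$|T|\le C\sum_\lambda|P_\lambda T|+C\sum_X\operatorname{dist}(T,\mathcal V_X).$$
*Each $P_\lambda$ acts on a set $A_\lambda$ of at least $m-1$ legs and has rank at most $Cr^{|A_\lambda|}$.*

*Proof:* Consider $X=\{1,2\}$, and now let $w_3,\dots,w_m$ be independent sign vectors. Then $\mathbb E|T(w)|^2=|T|^2$. Contracting the spaces $U_{X,B}$ with these vectors shows that, for $T\in\mathcal V_X$,
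$$T(w)\in W_1(w)\otimes V+V\otimes W_2(w)+W_{12}(w).$$
The three spaces do not depend on $T$. Their dimensions are at most $Cr$, $Cr$ and $Cr^2$.

Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $W_1,W_2$. The orthogonal projection onto the displayed sum is
$$\Pi(w)=\Pi_1\otimes\mathrm{Id}+\mathrm{Id}\otimes\Pi_2+\Pi_{12},$$
where $\Pi_{12}$ is a projection of rank at most $Cr^2$ minus $\Pi_1\otimes\Pi_2$. Define
$$Q=\mathbb E\big[\Pi(w)\otimes w_3w_3^{\mathsf T}\otimes\dots\otimes w_mw_m^{\mathsf T}\big].$$
Since $\langle QT,T'\rangle=\mathbb E\langle\Pi(w)T(w),T'(w)\rangle$, we have $0\preceq Q\preceq\mathrm{Id}$, and $Q$ is the identity on $\mathcal V_X$. Hence
$$|T-QT|\le\operatorname{dist}(T,\mathcal V_X).\tag{14}$$

Write $w_aw_a^{\mathsf T}=\mathrm{Id}+(w_aw_a^{\mathsf T}-\mathrm{Id})$ and expand. This gives $Q=\sum_{B\cap X\neq\emptyset}Q_B$, where
$$Q_B=\mathbb E\Big[\Pi_{B\cap X}(w)\otimes\bigotimes_{a\in B\setminus X}(w_aw_a^{\mathsf T}-\mathrm{Id})\Big]$$
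acts on $B$. Multiplying out and applying Cauchy–Schwarz gives $\|Q_B\|\le C$. The nonzero entries of the last tensor product are Walsh functions of $w$, each occurring at most $2^m$ times. Bessel's inequality therefore gives
$$|Q_B|^2\le2^m\,\mathbb E|\Pi_{B\cap X}|^2\le Cr^{|B\cap X|}.$$
The same construction works for every pair $X$.

Start with the identity, which acts on the empty set. Whenever an operator $Y$ in our list acts on a set $A$ with $|A|\le m-2$, choose $X$ disjoint from $A$ and replace $Y$ by the operators $YQ_B$. By Eq. 14, this changes the sum of the vectors $YT$ by at most $\|Y\|\operatorname{dist}(T,\mathcal V_X)$.

The operator $YQ_B$ acts on $A\cup B$, which has at least $|A|+|B\cap X|$ elements. Also $|YQ_B|\le|Y||Q_B|$ by Lemma 1(a). After at most $m$ rounds we therefore have $J\le C$ operators $Y_\lambda$, acting on sets $A_\lambda$ of at least $m-1$ legs, with
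$$\|Y_\lambda\|\le C,\qquad|Y_\lambda|^2\le Cr^{|A_\lambda|},\qquad\Big|T-\sum_\lambda Y_\lambda T\Big|\le C\sum_X\operatorname{dist}(T,\mathcal V_X).$$

Let $P_\lambda$ project onto the right singular vectors of $Y_\lambda$ with singular value above $1/(2J)$. Its rank is at most $4J^2|Y_\lambda|^2$, and $|Y_\lambda T|\le C|P_\lambda T|+|T|/(2J)$. Sum over $\lambda$ and move $|T|/2$ to the left side. ∎

## 3 Proof of Theorems 1 and 2

### Upper bound in Theorem 2

The class $\mathcal P$ lies in a ball of radius $C$ in dimension at most $CL^d$. Hence
$$\log\mathcal N(\varepsilon)\le CL^d\log(1/\varepsilon).\tag{15}$$
Let $r=\lceil C_1\varepsilon^{-2}\log^{2d}(1/\varepsilon)\rceil$, with $C_1=C_1(d)$ large. It remains to prove that
$$\log\mathcal N(\varepsilon)\le C(rL^k+r^d)\log^dr.\tag{16}$$
If $r>L$, this follows from Eq. 15, so assume $r\le L$. Let $\Lambda=C\log^dr$ be the bound in Lemma 3, and fix $2\le m\le d$.

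Fix a pair $X$. Every splitting cut or its complement has at most $k$ legs. So admissibility involves only the Euclidean norm and the cuts $B$ that meet $X$ and have $|B|\le k$. Call such a cut *short* if $B\supseteq X$ and $|B|<k$.

The admissible tensors form an intersection of norm balls, whose polar is the convex hull of the dual balls. Lemma 3 therefore gives
$$T_m(f)=T^0+\sum_BT^B,\qquad|T^0|\le\Lambda/\sqrt r,$$
with $\|T^B\|_{B,4/3}\le\Lambda$ for short cuts and $\|T^B\|_{B,1}\le\Lambda$ for the others.

Truncate the singular value decomposition of $T^B_{(B)}$ at rank $\rho_B$, where $\rho_B=r^2$ for short cuts and $\rho_B=r$ otherwise. For $1\le s\le2$, removing the $\rho$ largest terms from a sequence of $\ell_s$ norm at most $\Lambda$ leaves $\ell_2$ norm at most $\Lambda\rho^{1/2-1/s}$. So the error is at most $\Lambda/\sqrt r$ in both cases.

Next replace each retained left singular vector by a nearest point of a fixed $r^{-1/2}$-net of the unit sphere of $V^{\otimes B}$. The right singular vectors are orthonormal, so this adds an error of at most $\Lambda/\sqrt r$. Let $U_{X,B}$ be the span of the chosen net points, and put $U_{X,B}=0$ for $|B|>k$.

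Since $r\le L$, we have $\rho_BL^{|B|}\le rL^k$. The choices of net points, over all $X$ and $B$, thus divide $\mathcal P$ into at most $\exp(CrL^k\log r)$ classes. Within a class the spaces $\mathcal V_X$ are fixed, and $\operatorname{dist}(T_m(f),\mathcal V_X)\le C\Lambda/\sqrt r$.

Since $\rho_B\le r^{|B\cap X|}$, Lemma 5 applies. For $f,f'$ in the same class it gives
$$|T_m(f)-T_m(f')|\le C\sum_\lambda|P_\lambda T_m(f)-P_\lambda T_m(f')|+C\Lambda/\sqrt r.\tag{17}$$
We cover each set $\{P_\lambda T_m(f):f\in\mathcal P\}$ by balls of radius $r^{-1/2}$.

*Scenario 1: $|A_\lambda|=m$.* The set is bounded and lies in dimension at most $Cr^m$. The logarithm of the number of balls needed is at most $Cr^m\log r$.

*Scenario 2: $|A_\lambda|=m-1$.* By symmetry of $T_m(f)$, we may take the omitted leg to be the first. Lemma 4, with $R\le Cr^{m-1}$, bounds the Gaussian width $W$ of the set. Sudakov's inequality [17] says that $\exp(CW^2/\delta^2)$ balls of radius $\delta$ suffice. The logarithm of the number needed is therefore at most $Cr(r^{m-1}+L^k)\log^dr$.

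Subdivide the classes according to these covers, and take a common refinement over $m$. Also subdivide according to an $r^{-1/2}$-net for $T_1(f)$, which has at most $\exp(CL\log r)$ points. By Eqs. 4 and 17, each final class has diameter at most $C\Lambda/\sqrt r$, which is at most $\varepsilon$ when $C_1$ is large. Choosing one member of each class proves Eq. 16.

### Upper bound in Theorem 1

We use the minimum distance estimator of Yatracos [18, Chs. 6–7]. Given $n$ candidate densities $f_i$ and $N$ observations from any density $g$, it selects a candidate $\hat f$ with
$$\mathbb E\|\hat f-g\|_1\le3\min_i\|f_i-g\|_1+C\sqrt{\log(2n)/N}.$$
Apply it to the $\varepsilon/6$-net just constructed, and use $\|\cdot\|_1\le\|\cdot\|_2$.

### Lower bounds

Let $s=\min\{\lfloor L/2\rfloor,\lfloor c_1\varepsilon^{-2}\rfloor\}$, where $c_1=c_1(d)$ is chosen below. By the choice of $L_0$ and $\varepsilon_0$, we may assume that $s$ is large.

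Call $\sigma,\sigma'\in\{-1,1\}^n$ *distant* if they differ in at least $n/4$ places. By Hoeffding's inequality and greedy selection, any set containing half of $\{-1,1\}^n$ contains at least $\frac12e^{n/8}$ pairwise distant vectors. We construct two families of mean-zero polynomials $g_\sigma$ of degree at most $d$.

*First family.* Let $n_0=\binom{\lfloor L/2\rfloor}k$ and $n=sn_0$. Put $h_i=n_0^{-1/2}\sum_I\sigma_{i,I}\varphi_I$, where $I$ runs over the $k$-subsets of the last $\lfloor L/2\rfloor$ coordinates. Set
$$g_\sigma=\frac1{2s}\sum_{i=1}^s(x_i+h_i)^2-1=\frac1s\sum_{i=1}^sx_ih_i+\frac1{2s}\sum_{i=1}^s(h_i^2-1).$$
Clearly $g_\sigma\ge-1$. For fixed $\mathbf x$ and random $\sigma$, the variables $h_i^2-1$ are independent and centred, with variance at most $2$. The two sums on the right are orthogonal, so $\|g_\sigma\|_2^2\le2/s$ for at least half of all $\sigma$. The coefficients of the first sum show that $\|g_\sigma-g_{\sigma'}\|_2^2\ge1/s$ for distant $\sigma,\sigma'$.

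*Second family.* Let $n=\binom sd$ and
$$g_\sigma=\frac1{2\sqrt{sn}}\sum_{I\subseteq[s],\,|I|=d}\sigma_I\varphi_I.$$
By Hoeffding's inequality, $g_\sigma\ge-1$ everywhere with probability at least $1-2^se^{-2s}\ge\frac12$. Also $\|g_\sigma\|_2^2=1/(4s)$, and $\|g_\sigma-g_{\sigma'}\|_2^2\ge1/(4s)$ for distant $\sigma,\sigma'$.

Take the family with the larger $n$, so that $n\ge c(sL^k+s^d)\ge cH(\varepsilon)$. Put $\beta=\varepsilon\sqrt{s/c_1}\le1$ and $f_\sigma=1+\beta g_\sigma/2$. By Eq. 3, if $c_1$ is small enough, we obtain at least $\frac12e^{n/8}$ members of $\mathcal P$ with
$$f_\sigma\ge\tfrac12,\qquad8\varepsilon\le\|f_\sigma-f_{\sigma'}\|_1\le\|f_\sigma-f_{\sigma'}\|_2\le C\varepsilon\quad(\sigma\neq\sigma').$$
This proves the lower bound in Theorem 2.

The Kullback–Leibler divergence between two of these distributions is at most $2\|f_\sigma-f_{\sigma'}\|_2^2\le C\varepsilon^2$. An estimator with expected error at most $\varepsilon$ identifies $\sigma$ with probability at least $\frac34$. Fano's inequality then gives
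$$CN\varepsilon^2+\log2\ge\tfrac34(n/8-\log2),$$
so $N\ge c\varepsilon^{-2}H(\varepsilon)$. This proves Theorems 1 and 2. ∎

## 4 Proof of Theorem 3

Write $(Kf)(\mathbf x)=\mathbb E_{\mathbf u}K(\mathbf u,\mathbf x)f(\mathbf u)$, with $\mathbf u$ uniform. This is the mean of the estimator, so Jensen's inequality gives $\|Kf-f\|_1\le\varepsilon$ on $\mathcal P$. Apply this to $f=1$ and to $f=1+\varphi_I$ with $|I|=d$. We get
$$\mathbb E[\varphi_I\,K\varphi_I]\ge1-2\varepsilon\ge\tfrac12.$$

Let $n=\binom Ld$, and put
$$g_{\mathbf x}(\mathbf u)=n^{-1/2}\sum_{|I|=d}\varphi_I(\mathbf x)\varphi_I(\mathbf u),\qquad h_{\mathbf x}(\mathbf u)=K(\mathbf u,\mathbf x)-(K1)(\mathbf x).$$
Then $g_{\mathbf x}$ has mean zero and mean square one, and $g_{\mathbf x}^2\le n$. Summing the previous inequality over $I$ gives $\mathbb E_{\mathbf x}\mathbb E_{\mathbf u}[h_{\mathbf x}g_{\mathbf x}]\ge\sqrt n/2$.

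Let the sample be uniform. Symmetrisation with Khintchine's inequality, followed by Cauchy–Schwarz, gives
$$\mathbb E\Big|\sum_jh_{\mathbf x}(\mathbf x_j)\Big|\ge c\,\mathbb E\Big(\sum_jh_{\mathbf x}(\mathbf x_j)^2\Big)^{1/2}\ge c\sum_j\mathbb E\frac{|h_{\mathbf x}(\mathbf x_j)g_{\mathbf x}(\mathbf x_j)|}{\big(n+\sum_{i\ne j}g_{\mathbf x}(\mathbf x_i)^2\big)^{1/2}}.$$
By independence and Jensen's inequality, the right side is at least $cN\,\mathbb E_{\mathbf u}|h_{\mathbf x}g_{\mathbf x}|/\sqrt{n+N}$. Dividing by $N$ and averaging over $\mathbf x$ yields
$$2\varepsilon\ge\mathbb E\|\hat f-K1\|_1\ge c\sqrt{n/(n+N)}.$$
For small $\varepsilon$ this forces $N\ge cL^d\varepsilon^{-2}$.

Conversely, the kernel $\sum_{|I|\le d}\varphi_I(\mathbf u)\varphi_I(\mathbf x)$ estimates each coefficient without bias and with variance at most $1/N$. Its expected error is therefore at most $C\sqrt{L^d/N}$. ∎

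## 5 Conclusion

Up to powers of $\log(1/\varepsilon)$, the sample size needed to estimate a distribution of Rademacher–Walsh degree $d$ is as follows, where $k=\lfloor d/2\rfloor$.

| Accuracy | Best estimator | Best kernel estimator |
|---|---|---|
| $\varepsilon\ge L^{-k/(2d-2)}$ | $L^k\varepsilon^{-4}$ | $L^d\varepsilon^{-2}$ |
| $L^{-1/2}\le\varepsilon\le L^{-k/(2d-2)}$ | $\varepsilon^{-2d-2}$ | $L^d\varepsilon^{-2}$ |
| $\varepsilon\le L^{-1/2}$ | $L^d\varepsilon^{-2}$ | $L^d\varepsilon^{-2}$ |

In the first range, the lower bound comes from sums of squares, so general nonnegative polynomials are essentially no harder to estimate than these. At fixed accuracy, any kernel fixed in advance needs at least the square of the optimal sample size, up to a constant factor.

The optimal estimator given here searches a large net and is not computationally efficient. We leave open whether its rate can be reached in polynomial time, and whether the logarithmic factors can be removed.
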